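# Minimum Input Selection with Random Weights of Finite Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a linear system $\dot x=Ax$ in $n$ variables and a set of forbidden variables, we consider how many allowed variables must receive an input in order to reach every state that all of them together can reach. We assume that the weights in $A$ are independent and that none takes any single value with probability above $1/q$, and we compare the expected answer with the structural optimum.

For directed networks of out-degree at most $\Delta$, where $2\le\Delta\le q$, the worst-case excess is $\Theta(n\sqrt{\Delta/q})$ if nothing is forbidden. With forbidden variables it is $\Theta(\min\{n,n^2/q\})$. Our main result concerns symmetric weights on a connected graph of degree at most $\Delta$, where $3\le\Delta\le q$, with a self-loop at each allowed node. There the excess is $O((n\Delta/q)\log(eq/\Delta))$ for every forbidden set, which is optimal up to the logarithm.

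## 1 Introduction

This paper is about how much is lost when an input selection problem is replaced by its structural version. Given
$$\dot x=Ax \tag{1}$$
with $A\in\mathbb R^{n\times n}$, and a set $F$ of forbidden variables, one would like a smallest set $I$, disjoint from $F$, for which
$$\dot x=Ax+\sum_{i\in I}e_iu_i \tag{2}$$
is controllable. This problem is NP-hard [2]. Olshevsky [1] showed that its structural version can be solved in $O(n+m\sqrt n)$ operations, where $m$ is the number of nonzero entries of $A$.

The justification for the structural version is that the two problems have the same answer once the nonzero entries of $A$ are slightly perturbed. A perturbation with a continuous distribution does this with probability one. However, gains that are programmed, or drawn from a catalogue of components, have only a few bits. We therefore ask: *if each weight is drawn at random from $q$ values, how many inputs are needed beyond the structural optimum?* We are especially interested in $q$ much smaller than $n$.

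### 1.1 Previous work and our results

The closest work we know is that of Sundaram and Hadjicostis [8] on finite fields. They apply the Schwartz–Zippel lemma to a minor of the controllability matrix to show that random weights from a large field give a controllable system. With one input this minor has degree $\binom n2$, so the argument needs $q$ of order $n^2$. We know of no better bound for general graphs, even undirected ones of bounded degree. We also know of no earlier bound on the number of extra inputs needed for smaller $q$.

The following table gives the worst-case expected number of extra inputs. Precise statements are in Section 2.

| Network | Forbidden set | Extra inputs |
|---|---|---|
| Directed, out-degree at most $\Delta$, $2\le\Delta\le q$ | empty | $\Theta(n\sqrt{\Delta/q})$ |
| Directed, even with out-degree $2$ | arbitrary | $\Theta(\min\{n,n^2/q\})$ |
| Symmetric, connected, degree at most $\Delta$, $3\le\Delta\le q$, self-loops at allowed nodes | arbitrary | $\Omega(n\Delta/q)$ and $O((n\Delta/q)\log(eq/\Delta))$ |

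Thus in a directed network of bounded degree, about $2\log_2(1/\varepsilon)$ random bits per weight bring us within $\varepsilon n$ of the structural optimum. Forbidden variables destroy this guarantee: the excess can remain linear until $q$ exceeds $n$. In the symmetric networks of the last row, about half as many bits suffice, and the bound holds whatever is forbidden.

The symmetric result has a version in which only the diagonal is random. It implies that on any connected graph of bounded degree, with any fixed nonzero symmetric couplings, a random diagonal with $q\gg n\log n$ values makes the system controllable from one prescribed node with high probability. In particular, the spectrum is then simple. This improves $n^2$ to $n\log n$, and we show that $q$ must be at least of order $n$.

### 1.2 Literature overview

Structural controllability is due to Lin [3] and to Shields and Pearson [4]. Its connection with matchings was used for input selection in [5, 6, 7, 1].

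Much more is known about discrete random weights on special graphs. O'Rourke and Touri [10] proved that Wigner matrices are controllable from one node with high probability. Imbrie [11] obtained level-spacing bounds on lattice boxes for potentials with a large fixed number of values and weak couplings. It is shown in [12] that most eigenvalues of Bernoulli Schrödinger operators on such boxes are simple. Our results do not improve these, but they make no use of density, lattice geometry or weak coupling. On an arbitrary connected graph, controllability from each node holds for almost every real potential; see Jaming and Mayeli [13, Proposition 3.6].

We borrow several ideas. Lemma 3.2 rests on the multiplicity version of the Schwartz–Zippel lemma due to Dvir, Kopparty, Saraf and Sudan [9]. The determinant in Section 4 is used as in [8]. The last step of Lemma 6.1 is a discrete relative of Wegner's averaging argument [14]. Lemma 6.2 combines the relation between disjoint paths and transfer matrix ranks [15] with a standard argument for mixed matrices [16], and it pairs terminals in a tree in the usual way.

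## 2 Problem statement and our results

Let $G$ be a directed graph on $V=\{1,\dots,n\}$, possibly with self-loops. A matrix $A$ is *supported on* $G$ if $A_{ji}=0$ whenever $(i,j)$ is not an edge. Self-loops are not counted in degrees. The states reachable in Eq. (2) form the subspace
$$R(I)=\operatorname{span}\{A^te_i: i\in I,\ t\ge0\}.$$

We call $I$ *structurally controlling* if $R(I)=\mathbb R^n$ for some $A$ supported on $G$. Nodes in $F^c=V\setminus F$ are *allowed*, and we assume there is at least one. Let $c^*$ be the smallest size of a structurally controlling subset of $F^c$, or $+\infty$ if there is none. This is the quantity computed in [1]. We compare it with
$$\mu(A)=\min\{|I|: I\subset F^c,\ R(I)=R(F^c)\}.$$
Whenever the exact problem is solvable, $\mu(A)$ is its optimum and $\mu(A)\ge c^*$. Otherwise $\mu(A)$ counts the inputs needed to reach all that can be reached.

A real random variable is *$q$-spread* if it takes no value with probability greater than $1/q$. An example is a nominal weight plus a perturbation drawn uniformly from $q$ arbitrarily small numbers. Different weights may have different distributions.

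**Theorem 2.1.** *Let $A$ be supported on $G$, with independent $q$-spread entries on the edges of $G$.*

*(a) If $F=\emptyset$ and all out-degrees are at most $\Delta\ge1$, then $\mathbb E\mu(A)\le c^*+2n\sqrt{\Delta/q}$.*

*(b) For every $F$, we have $\mathbb E\mu(A)\le c^*+\min\{n,n^2/(2q)\}$.*

For symmetric matrices we consider two models. In both, $G$ is connected and undirected, $A$ is symmetric and supported on $G$, and $\Delta\ge2$.

* **Random weights.** The weights of the edges and self-loops are independent and $q$-spread. Every allowed node has a self-loop, and $G$ has a spanning tree of maximum degree at most $\Delta$. We set $D=\Delta$.
* **Random diagonal.** All $n$ diagonal entries are independent and $q$-spread. The other edges carry arbitrary fixed nonzero weights, and $G$ has maximum degree at most $\Delta$. We set $D=\Delta^2$.

**Theorem 2.2.** *In either model, for every $F$ and every $q\ge D$,*
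$$\mathbb E\mu(A)\le 1+\frac{2Dn}{q}\ln\frac{eq}{D}.$$
*Moreover, for each allowed node $r$,*
$$\mathbb P\big(R(\{r\})\ne R(F^c)\big)\le\frac{2n(D\ln n+1)}q .$$

Since $c^*\ge1$, the first inequality bounds the excess over $c^*$. Taking $F=\emptyset$ in the second gives the statement about simple spectrum in Section 1.1, because a symmetric matrix controllable from one input has distinct eigenvalues.

**Theorem 2.3.** *Let $q$ be an integer and let the random entries be uniform on $\{1,\dots,q\}$. There are trees with a self-loop at every node, for which $c^*=1$ and the exact problem is always solvable, of each of the following kinds.*

*(a) For $2\le\Delta\le q$: arbitrarily large directed trees of out-degree at most $\Delta$, with $F=\emptyset$ and $\mathbb E\mu(A)\ge\frac1{160}n\sqrt{\Delta/q}$.*

*(b) For every even $n\ge4$: a directed tree of out-degree at most $2$ and a set $F$, with $\mathbb E\mu(A)\ge1+\frac1{30}\min\{n,n^2/q\}$.*

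*(c) For $3\le\Delta\le q$: arbitrarily large undirected trees of maximum degree $\Delta$, with $F=\emptyset$ and $\mathbb E\mu(A)\ge\frac1{120}n\Delta/q$ in both symmetric models.*

We do not know whether the logarithms in Theorem 2.2 are necessary, or whether its first bound has an analogue when allowed nodes lack self-loops.

Section 3 reduces our task to estimating ranks. Theorem 2.1 is proved in Section 4 and Theorem 2.3 in Section 5. Theorem 2.2 needs a different argument, which occupies Section 6.

## 3 An algebraic reformulation

A *matching* in a directed graph is a set of edges with distinct tails and distinct heads. We use the following classical criterion, which combines Theorems 3.1 and 3.2 of [1].

**Theorem 3.1** ([3, 4, 5]). *A set $I$ is structurally controlling if and only if every node is reachable from $I$ and some matching has an edge entering each node outside $I$.*

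Observe that $R(I\cup J)=R(I)+R(J)$. So if $I\subset H$ and $R(I)\ne R(H)$, adding a suitable node of $H$ to $I$ raises the dimension. Repeating this, we find $X\subset H\setminus I$ with
$$R(I\cup X)=R(H),\qquad |X|\le\dim R(H)-\dim R(I). \tag{3}$$
It therefore suffices to bound expected losses of rank. We claim no novelty for the tool that does this. It follows from [9, Lemma 8] for uniform distributions, and we repeat that proof to cover spread ones.

**Lemma 3.2.** *Let $M(y)$ be a matrix with $b$ columns whose entries are polynomials in $y_1,\dots,y_k$ over a field containing $\mathbb R$. Suppose some $b\times b$ minor $f$ is a nonzero polynomial of degree at most $d$. If $\xi_1,\dots,\xi_k$ are independent and $q$-spread, then $\mathbb E\dim\ker M(\xi)\le d/q$.*

*Proof.* Let $\operatorname{ord}(f,\xi)$ be the least order of a partial derivative of $f$ that is nonzero at $\xi$. If $M(\xi)$ has nullity $\nu$, a constant change of basis makes $\nu$ columns vanish at $\xi$. Consequently
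$$\dim\ker M(\xi)\le\operatorname{ord}(f,\xi). \tag{4}$$

We show that $\mathbb E\operatorname{ord}(f,\xi)\le d/q$ by induction on $k$, the case $k=0$ being trivial. Let $f$ have degree $t$ in $y_k$, with leading coefficient $h$, so that $\deg h\le d-t$. Fix $\xi'=(\xi_1,\dots,\xi_{k-1})$. Choose a derivative $\partial$ in the first $k-1$ variables, of order $\operatorname{ord}(h,\xi')$, with $\partial h(\xi')\ne0$. Then $g(y_k)=\partial f(\xi',y_k)$ has degree $t$, and
$$\operatorname{ord}(f,\xi)\le\operatorname{ord}(h,\xi')+\operatorname{ord}(g,\xi_k).$$
The first term has mean at most $(d-t)/q$ by induction. The second has mean at most $t/q$, since $g$ has at most $t$ roots counted with multiplicity. ∎

## 4 Controlling a directed network

Our plan is to cut the graph into small pieces, each structurally controllable from one node. Each cut costs inputs, while a piece with $p$ nodes contributes $\binom p2$ to the degree in Lemma 3.2. We balance the two costs.

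**Lemma 4.1.** *Let $I^*$ be structurally controlling, let all out-degrees be at most $\Delta$, and let $0<k\le\infty$. There is a set $I\supset I^*$ with $|I|\le|I^*|+2n/k$ and a partition of $V$ into sets $V_r\ni r$, for $r\in I$, with the following properties. Each $V_r$ has at most $1+\Delta k$ nodes, and $\{r\}$ is structurally controlling in the graph induced on $V_r$.*

*Proof.* Take a matching $M$ as in Theorem 3.1 and discard its edges entering $I^*$. It partitions $V$ into cycles and paths, the paths starting at the nodes of $I^*$.

Starting from the paths, attach the cycles one at a time, each by an edge coming from the part already built. This is possible since every node is reachable from $I^*$. Call the head of the attaching edge the *entry* of the cycle, and delete the edge of $M$ entering it. The result is a spanning forest $\Phi$ of out-trees rooted at $I^*$.

Process $\Phi$ from the leaves upward. Define the *size* of a node as one plus the sum of the sizes of its unmarked children, and mark the node if its size is at least $k$. Every size is at most $1+\Delta k$. The sizes of marked nodes count disjoint sets, so there are at most $n/k$ marks.

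Let $I$ consist of $I^*$, the marked nodes, and the entries of all cycles containing a marked node. Deleting the edges of $\Phi$ that enter $I$ leaves trees $V_r$, rooted at the nodes $r\in I$, with at most $1+\Delta k$ nodes each.

Every node of $V_r$ is reachable from $r$ inside $V_r$. By Theorem 3.1, it remains to check that the edge of $M$ entering a node $v\in V_r\setminus\{r\}$ starts in $V_r$. This is clear if that edge belongs to $\Phi$. Otherwise $v$ is the entry of a cycle. Since $v\notin I$, this cycle contains no node of $I$, so all of it lies in $V_r$. ∎

*Proof of Theorem 2.1.* We may assume $c^*<\infty$. Apply Lemma 4.1 to an optimal structural solution $I^*$, and consider the square matrix with columns
$$A^te_r,\qquad r\in I,\quad 0\le t<|V_r|.$$
Its determinant is a polynomial in the weights of degree at most $\sum_r\binom{|V_r|}2$. It is not identically zero, because we may set the weights between pieces to zero and make each piece controllable from its root. Lemma 3.2 gives
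$$\mathbb E\,[\,n-\dim R(I)\,]\le\frac1q\sum_{r\in I}\binom{|V_r|}2 .$$

For (a), the sum is at most $n\Delta k/2$. By Eq. (3),
$$\mathbb E\mu(A)\le c^*+\frac{2n}k+\frac{n\Delta k}{2q},$$
and we take $k=2\sqrt{q/\Delta}$.

For (b), take $k=\infty$, so that $I=I^*\subset F^c$. The sum is at most $n^2/2$, and we apply Eq. (3) with $H=F^c$. The bound $\mu(A)\le n$ is trivial. ∎

## 5 Networks that need many inputs

All our examples come from two leaves that happen to have the same diagonal entry. We use the following observation. If the rows of $A-\lambda$ indexed by $W$ are linearly dependent, then $A$ has a left eigenvector supported in $W$. This vector is orthogonal to $R(I)$ when $I\cap W=\emptyset$, so every controlling set meets $W$.

Call a node a *sink* if its only outgoing edge is its self-loop.

**Lemma 5.1.** *Suppose $W$ has at most one in-neighbor outside $W$ and contains two sinks with the same diagonal entry. Then every controlling set meets $W$.*

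*Proof.* Let $\lambda$ be the common entry. The rows of $A-\lambda$ indexed by $W$ are supported on the columns of $W$ and at most one other column. The columns of the two sinks are zero. Thus $|W|$ rows are supported on at most $|W|-1$ columns. ∎

**Lemma 5.2.** *Take $d\ge2$ groups, each of $k$ independent uniform elements of $\{1,\dots,q\}$, where $dk^2\le q$. The expected number of pairs of groups that share a value with each other, and share none with any other group, is at least $d^2k^2/(40q)$. These pairs are disjoint.*

*Proof.* Between two given groups there are $k^2$ possible coincidences. They are pairwise independent, and each has probability $1/q$. With $a=k^2/q\le1/2$, at least one occurs with probability at least $a-a^2/2\ge3a/4$.

Given the values of these two groups, all other groups avoid them with probability at least
$$(1-2k/q)^{k(d-2)}\ge(1-2/d)^{d-2}\ge e^{-2}.$$
There are at least $d^2/4$ pairs, and $3/(16e^2)>1/40$. Disjointness follows from the definition. ∎

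*Proof of Theorem 2.3.* In each example all nodes have self-loops and are reachable from one allowed node, so $c^*=1$ by Theorem 3.1. In (a) and (c), solvability is automatic since $F=\emptyset$.

(a) Let $k=\lfloor\sqrt{q/\Delta}\rfloor\ge\frac12\sqrt{q/\Delta}$. Take a directed path, and give each of its nodes an edge to its own *hub*. Each hub has edges to the roots of $\Delta$ binary out-trees, called *branches*, each having $k$ leaves and $2k-1$ nodes. There are at most $2\Delta k$ nodes per hub.

If two branches of one hub contain leaves with equal diagonal entries, then Lemma 5.1 forces an input in their union. Lemma 5.2 now gives
$$\mathbb E\mu(A)\ge\frac n{2\Delta k}\cdot\frac{\Delta^2k^2}{40q}\ge\frac n{160}\sqrt{\frac\Delta q}.$$

(b) Let $N=n/2$. Take a directed path $p_1\to\dots\to p_N$ and edges $p_j\to v_j$ to $N$ new nodes. Let $F=\{p_2,\dots,p_N\}$.

Suppose a left eigenvector vanishes on $F^c$. The equations in columns $p_1,\dots,p_{N-1}$ show in turn that it vanishes at $p_2,\dots,p_N$, since the weights are nonzero. So no such eigenvector exists, and $F^c$ is controlling by the Hautus test [17].

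Every controlling set contains $p_1$. If $v_i$ and $v_j$ have equal diagonal entries, Lemma 5.1 with $W=F\cup\{v_i,v_j\}$ shows that an allowed controlling set contains one of them. Hence $\mu(A)-1$ is at least the number of $v_j$ whose entry repeats an earlier one, and
$$\mathbb E\mu(A)-1\ge\sum_{j=0}^{N-1}\big(1-(1-1/q)^j\big)\ge(1-e^{-1})\sum_{j=0}^{N-1}\frac j{\max\{N,q\}}\ge\frac1{30}\min\Big\{n,\frac{n^2}q\Big\}.$$

(c) Take an undirected path, attach a hub to each of its nodes, and attach $d=\Delta-1$ leaves to each hub. There are at most $2d$ nodes per hub.

If two leaves of one hub have diagonal entry $\lambda$, their rows in $A-\lambda$ are both supported on the column of the hub. So one of these leaves needs an input. Lemma 5.2 with $k=1$ gives $\mathbb E\mu(A)\ge nd/(80q)\ge n\Delta/(120q)$. ∎

The same examples show how large $q$ must be for one input to suffice with constant probability. In a binary out-tree with self-loops, Lemma 5.1 requires all leaves to have distinct diagonal entries, so $q=\Omega(n^2)$. In example (c) with $\Delta=3$, there are $n/4$ disjoint pairs of leaves, each needing its own input independently with probability $1/q$, so $q=\Omega(n)$.

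## 6 Controlling an undirected network

We first summarize the intuition. The argument of Section 4 charges $p^2/q$ for a piece with $p$ nodes, and it may cut at forbidden nodes. We avoid both problems by working in the opposite direction. We begin with an input at every allowed node and remove the inputs in rounds.

In each round, the inputs being removed are joined by disjoint paths to inputs that remain. Apart from a small correction, this leaves at most $n$ candidate modes that could become uncontrollable. These candidates do not depend on the diagonal entries at the removed inputs. Symmetry then ensures that only a $1/q$ fraction of them is lost on average. So a round costs $O(n/q)$ inputs, however far apart the inputs have become.

Throughout this section $A$ follows one of the two symmetric models.

### 6.1 Removing a set of inputs

Define
$$U_\lambda(I)=\{w\in\mathbb R^n: Aw=\lambda w,\ w|_I=0\}.$$
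The space $R(I)^\perp$ is the largest $A$-invariant subspace whose vectors vanish on $I$. Since $A$ is symmetric, this space is spanned by eigenvectors, and
$$n-\dim R(I)=\sum_\lambda\dim U_\lambda(I). \tag{5}$$

We write $M[S,T]$ for the submatrix of $M$ with rows $S$ and columns $T$. For disjoint sets $I,J\subset F^c$ and an indeterminate $x$, let
$$P_{I,J}(x)=(A-x)[V\setminus J,\ V\setminus I].$$
We extend its kernel vectors by zero on $I$. They are then the vectors that vanish on $I$ and satisfy the eigenvector equations outside $J$. Note that $P_{I,J}$ does not involve the entries $A_{jj}$ with $j\in J$.

Let $\widehat P_{I,J}$ be obtained from $P_{I,J}$ by replacing each random weight by its own indeterminate. We say that $I$ *absorbs* $J$ if $\widehat P_{I,J}$ has independent columns over the field of rational functions. This is a deterministic property.

We will twice use the following observation, valid for both $P_{I,J}$ and $\widehat P_{I,J}$:

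$(\ast)$ *If the nullity over the field of rational functions is $\nu$, then deleting a suitable set of $\nu$ columns indexed by $J$ leaves independent columns.*

Indeed, the principal submatrix of $A-x$ on $V\setminus(I\cup J)$ is nonsingular over this field, so no nonzero kernel vector vanishes on $J$. Hence restriction to some $\nu$ coordinates in $J$ is injective on the kernel, and we delete those columns.

The next lemma is the key step, and it is where symmetry of the weights is essential.

**Lemma 6.1.** *If $I$ absorbs $J$, there is a set $X\subset J$, depending on $A$, such that $R(I\cup X)=R(I\cup J)$ and $\mathbb E|X|\le2n/q$.*

*Proof.* Some maximal minor of $\widehat P_{I,J}$ is a nonzero polynomial in the weights, of degree at most $n$, with coefficients in $\mathbb R(x)$. By Lemma 3.2, the nullity of $P_{I,J}$ over $\mathbb R(x)$ has mean at most $n/q$.

Let $X'\subset J$ be the lexicographically first set given by $(\ast)$, and let $P'(x)$ be the matrix left after deleting these columns. Then $\mathbb E|X'|\le n/q$.

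Now condition on all weights except the $A_{jj}$ with $j\in J$. These remain independent and $q$-spread, because the nodes of $J$ are allowed. The conditioning fixes $X'$, $P'$ and, for each real $\lambda$, the space
$$K_\lambda=\ker P'(\lambda)=\{w: w|_{I\cup X'}=0,\ (A-\lambda)w=0\text{ outside }J\}.$$
Some maximal minor of $P'(x)$ is a nonzero polynomial of degree at most $n$. By Eq. (4), it vanishes to order at least $\dim K_\lambda$ at each $\lambda$. Therefore
$$\sum_\lambda\dim K_\lambda\le n. \tag{6}$$

Fix $\lambda$. Let $A_0$ be $A$ with the entries $A_{jj}$, $j\in J$, set to zero, and let $\Gamma=\operatorname{diag}(A_{jj}:j\in J)$. Define two linear maps on $K_\lambda$, both fixed by the conditioning:
$$\alpha(w)=w|_J,\qquad \beta(w)=\big((A_0-\lambda)w\big)\big|_J .$$
Then
$$U_\lambda(I\cup X')=\ker(\beta+\Gamma\alpha),\qquad U_\lambda(I\cup J)=\ker\alpha\cap\ker\beta .$$
Thus the difference of these dimensions is the nullity of $\beta+\Gamma\alpha$ on the quotient
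$$L=K_\lambda/(\ker\alpha\cap\ker\beta).$$

We claim that this nullity is zero for some diagonal matrix in place of $\Gamma$. For $w\in K_\lambda$, the vector $(A_0-\lambda)w$ is supported on $J$. Since $A_0$ is symmetric,
$$\alpha(w)^T\beta(w')=\beta(w)^T\alpha(w')\qquad\text{for all }w,w'\in K_\lambda. \tag{7}$$
Suppose $w$ and $w'$ are nonzero elements of $L$ annihilated by $\beta+t\alpha$ and $\beta+t'\alpha$ respectively, where $t\ne t'$ are real. Then $\alpha(w)$ and $\alpha(w')$ are nonzero, and Eq. (7) gives
$$(t-t')\,\alpha(w)^T\alpha(w')=0.$$
There are at most $|J|$ mutually orthogonal nonzero vectors in $\mathbb R^J$. So $\beta+t\alpha$ is injective on $L$ for all but at most $|J|$ values of $t$, which proves the claim.

Consequently the matrix of $\beta+\Gamma\alpha$ on $L$ has a maximal minor that is a nonzero polynomial in the $A_{jj}$. Its degree is at most $\dim K_\lambda$. By Lemma 3.2, the conditional mean of
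$$\dim U_\lambda(I\cup X')-\dim U_\lambda(I\cup J)$$
is at most $\dim K_\lambda/q$. Summing over $\lambda$ and using Eqs. (5) and (6), we obtain
$$\mathbb E\,[\,\dim R(I\cup J)-\dim R(I\cup X')\,]\le n/q .$$
By Eq. (3), we can enlarge $X'$ to the required set $X\subset J$ using at most $n/q$ further nodes on average. ∎

### 6.2 Finding a large set to remove

Lemma 6.1 has the same cost for every $J$, so we want $J$ to be as large as possible.

**Lemma 6.2.** *Let $r\in H\subset F^c$. There is a deterministic set $J\subset H\setminus\{r\}$, with $|J|\ge(|H|-1)/D$, such that $H\setminus J$ absorbs $J$.*

*Proof.* We may assume $|H|\ge2$. Take a spanning tree of maximum degree at most $\Delta$ and root it at a leaf, so that each node has at most $\Delta-1$ children.

While at least two nodes of $H$ remain, choose a deepest node whose subtree contains at least two of them. The subtree of each child contains at most one, so the chosen subtree contains at most $\Delta$. Join two of them by a path in this subtree, put an endpoint other than $r$ into a set $J_0$, and delete the subtree.

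At the end at most one node of $H$ remains, so $|J_0|\ge(|H|-1)/\Delta$. Let $I=H\setminus J_0$. We have $|J_0|$ vertex-disjoint paths from $J_0$ to $I$, and we stop each one at its first node in $I$.

*Random weights.* We show that $I$ absorbs $J_0$. In $\widehat P_{I,J_0}$, set the weights of the path edges to $1$ and all other weights to $0$. Keep the rows indexed by $V\setminus H$ and by the last nodes of the paths.

The resulting square matrix is block diagonal. A path $v_0,\dots,v_\ell$ contributes the rows $v_1,\dots,v_\ell$ and the columns $v_0,\dots,v_{\ell-1}$, which form a triangular block with unit diagonal. Every other node of $V\setminus H$ contributes the entry $-x$. The determinant is therefore nonzero, and we take $J=J_0$.

*Random diagonal.* Here the couplings are fixed and may cancel, so we bound the nullity $\nu$ of $\widehat P_{I,J_0}$ instead. Let $Z$ consist of $J_0$ together with all nodes at which some kernel vector is nonzero. Then $Z\cap I=\emptyset$. Let $Q$ be the submatrix formed by the columns in $Z$; it also has nullity $\nu$.

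Suppose $y^TQ=0$ and $z\in Z\setminus J_0$. Choose $w$ with $Qw=0$ and $w_z\ne0$. Differentiate $Qw=0$ with respect to the indeterminate in position $(z,z)$, and multiply on the left by $y^T$. This gives $y_zw_z=0$, so $y_z=0$.

Thus the rows in $Z\setminus J_0$ take part in no linear relation among the rows of $Q$. The other rows of $Q$ form the constant matrix $C=A[V\setminus Z,Z]$. Hence
$$\nu=|Z|-|Z\setminus J_0|-\operatorname{rank}C=|J_0|-\operatorname{rank}C .$$

Each of our disjoint paths starts in $Z$ and ends outside it, so $C$ has at least $|J_0|$ nonzero rows. Each column of $C$ has at most $\Delta$ nonzero entries, and a basis of the columns must meet every nonzero row. So $\operatorname{rank}C\ge|J_0|/\Delta$.

By $(\ast)$, deleting $\nu$ columns indexed by $J_0$ from $\widehat P_{I,J_0}$ leaves independent columns. Let $J$ be the rest of $J_0$, so that
$$|J|=\operatorname{rank}C\ge(|H|-1)/\Delta^2.$$
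The matrix $\widehat P_{H\setminus J,J}$ is obtained from the one just constructed by adding rows, so its columns are independent as well. ∎

### 6.3 Analysis

With Lemmas 6.1 and 6.2 in place, it remains to add up the costs of the rounds. The sets removed are chosen before the weights are drawn, so we need no independence between rounds.

*Proof of Theorem 2.2.* Fix an allowed node $r$ and let $H_0=F^c$. Given $H_t$, obtain $J_t$ from Lemma 6.2 and set $H_{t+1}=H_t\setminus J_t$. These sets are deterministic and contain $r$, and
$$|H_T|-1\le(1-1/D)^T(n-1)<ne^{-T/D}.$$

Lemma 6.1 provides sets $X_t\subset F^c$ with $\mathbb E|X_t|\le2n/q$ and $R(H_t)=R(H_{t+1})+R(X_t)$. Consequently, for every $T$,
$$R(F^c)=R(H_T\cup X_0\cup\dots\cup X_{T-1}). \tag{8}$$

First take $T=\lceil D\ln(q/D)\rceil$. Since $D\ge2$, Eq. (8) gives
$$\mathbb E\mu(A)\le1+\frac{nD}q+\frac{2n}q\Big(D\ln\frac qD+1\Big)\le1+\frac{2Dn}q\ln\frac{eq}D .$$

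Next take $T=\lceil D\ln n\rceil$, so that $H_T=\{r\}$. By Eq. (8), we have $R(\{r\})=R(F^c)$ unless some $X_t$ is nonempty. By Markov's inequality, this happens with probability at most $2nT/q\le2n(D\ln n+1)/q$. ∎

## References

[1] A. Olshevsky, Minimum input selection for structural controllability, arXiv:1407.2884, 2014.

[2] A. Olshevsky, Minimal controllability problems, *IEEE Trans. Control of Network Systems* 1, 2014.

[3] C.-T. Lin, Structural controllability, *IEEE Trans. Automatic Control* 19, 1974.

[4] R. W. Shields and J. B. Pearson, Structural controllability of multiinput linear systems, *IEEE Trans. Automatic Control* 21, 1976.

[5] Y.-Y. Liu, J.-J. Slotine and A.-L. Barabási, Controllability of complex networks, *Nature* 473, 2011.

[6] S. Pequito, S. Kar and A. P. Aguiar, A framework for structural input/output and control configuration selection in large-scale systems, arXiv:1309.5868.

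[7] C. Commault and J.-M. Dion, Input addition and leader selection for the controllability of graph-based systems, *Automatica* 49, 2013.

[8] S. Sundaram and C. N. Hadjicostis, Structural controllability and observability of linear systems over finite fields with applications to multi-agent systems, *IEEE Trans. Automatic Control* 58, 2013.

[9] Z. Dvir, S. Kopparty, S. Saraf and M. Sudan, Extensions to the method of multiplicities, with applications to Kakeya sets and mergers, arXiv:0901.2529.

[10] S. O'Rourke and B. Touri, Controllability of random systems: universality and minimal controllability, arXiv:1506.03125.

[11] J. Z. Imbrie, Localization and eigenvalue statistics for the lattice Anderson model with discrete disorder, arXiv:1705.01916.

[12] Eigenfunctions of Bernoulli Schrödinger operators have almost full support, arXiv:2612.35493, 2026.

[13] P. Jaming and A. Mayeli, Dynamical phase retrieval for Schrödinger evolution on finite graphs, arXiv:2607.26705, 2026.

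[14] F. Wegner, Bounds on the density of states in disordered systems, *Z. Physik B* 44, 1981.

[15] J. W. van der Woude, A graph-theoretic characterization for the rank of the transfer matrix of a structured system, *Math. Control Signals Systems* 4, 1991.

[16] K. Murota, *Matrices and Matroids for Systems Analysis*, Springer, 2000.

[17] M. L. J. Hautus, Controllability and observability conditions of linear autonomous systems, *Indag. Math.* 31, 1969.
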